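# Change-Adaptive Communication for Decentralized Online Convex Optimization: Dynamic Regret versus Adaptive Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often the learners in decentralized online convex optimization (D-OCO) must communicate when they have to be prepared for arbitrary changes, but the environment actually changes little. Known algorithms with nearly optimal dynamic regret or adaptive regret use $\Theta(T)$ communication rounds on every input. We show that the two metrics behave very differently. Let $d$, $\rho$, $T$, and $P_T^*$ be the dimension, the spectral gap, the time horizon, and the path-length of the global minimizers. Against an oblivious adversary, our algorithm has nearly optimal expected dynamic regret for every loss sequence and every comparator sequence. Without knowing $P_T^*$, it communicates in only $\tilde O(\min\{T,\rho^{-1/4}\sqrt{dT(1+P_T^*)}\})$ rounds in expectation, and we prove a matching lower bound. In contrast, nearly optimal adaptive regret requires $\tilde\Omega(T)$ communication rounds even on an input whose global loss never changes. Between these extremes, we show that reacting to changes within $H$ rounds costs $\tilde\Theta(\rho^{-1/2}T/H)$ communication rounds. Our results count rounds and restrict neither message size nor computation.

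**Keywords:** Online Convex Optimization, Decentralized Optimization, Dynamic Regret, Adaptive Regret, Communication Complexity

## 1. Introduction

In decentralized online convex optimization (D-OCO), $n\ge2$ learners occupy the nodes of an undirected graph. In round $t\in[T]$, learner $i$ plays a point $\mathbf x_i(t)$ of a convex set $\mathcal K\subseteq\mathbb R^d$ and is then given a convex local loss $f_{t,i}$. Afterwards, the learners may take one gossip step, which averages their local variables according to a matrix $P$ with spectral gap $\rho$. Every learner is evaluated on the global loss $f_t=\sum_j f_{t,j}$. For an interval $I\subseteq[T]$ and comparators $\mathbf u(t)\in\mathcal K$, define

$$\mathrm R_I(\mathbf u,i)=\sum_{t\in I}\big(f_t(\mathbf x_i(t))-f_t(\mathbf u(t))\big),\qquad P_I=\sum_{t-1,\,t\in I}\|\mathbf u(t)-\mathbf u(t-1)\|.$$

The *dynamic regret* $\mathrm{DR}(\mathbf u,i)$ is the case $I=[T]$, where the path-length is written $P_T$. The *adaptive regret* is the worst case over intervals of length $\tau$ and constant comparators. For randomized algorithms, we take the expectation before this worst case.

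Wan (2025) handles both metrics with one reduction. It gives $\tilde O(n\rho^{-1/4}\sqrt{T(1+P_T)})$ dynamic regret and $\tilde O(n\rho^{-1/4}\sqrt\tau)$ adaptive regret, and both bounds are nearly optimal. (In this paper, a tilde hides polylogarithmic factors in $n$, $d$, and $T$.) However, the reduction gossips in $\Theta(T)$ rounds whether or not anything changes. Slowing down its schedule does not help, because $C$ communication rounds fixed in advance force $\Omega(T/\sqrt C)$ regret (Wan et al., 2022). This leads to the following question.

*Can a network keep these guarantees in every environment, while communicating only as much as the actual change of the environment requires?*

We measure the actual change by $P_T^*$, the smallest path-length of a sequence $\mathbf x^*(t)\in\operatorname{argmin}_{\mathbf x\in\mathcal K}f_t(\mathbf x)$. No learner can observe this quantity alone. Local losses may change rapidly while their sum stays fixed, and it takes communication to find out whether they cancel.

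The answer is yes for dynamic regret and no for adaptive regret. Table 1 gives the communication needed for each, together with the trade-off between them. The upper bounds rest on a black-box reduction to centralized algorithms whose decision distributions lose mass slowly, and on the construction of such an algorithm for nonsmooth losses and moving comparators. The lower bounds hide rare global changes among many local changes that cancel.

**Table 1:** Expected number of communication rounds on inputs with a given $P_T^*$, when the stated regret is required on all inputs. Entries are capped at $T$, and $\rho^{-1/2}\lesssim H\lesssim\rho^{-1/4}\sqrt T$.

| Required regret | Communication rounds | Upper bound | Lower bound |
|---|---|---|---|
| Nearly optimal dynamic regret | $\tilde\Theta(\rho^{-1/4}\sqrt{dT(1+P_T^*)})$ | Theorem 4 | Theorem 5 |
| The above, and $\tilde O(n\rho^{-1/4}\sqrt\tau+nH)$ adaptive regret | $\tilde\Theta(\rho^{-1/4}\sqrt{dT(1+P_T^*)}+\rho^{-1/2}T/H)$ | Theorem 4 | Theorems 5, 6 |
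| Nearly optimal adaptive regret, for convex or strongly convex losses | $\tilde\Theta(T)$, even if $f_1=\dots=f_T$ | Wan (2025) | Theorem 6 |

## 2. Related Work

We review the closest results for a single learner and for networks.

### 2.1. Online Convex Optimization (OCO)

Dynamic regret goes back to Zinkevich (2003), and Zhang et al. (2018) obtain the optimal rate $\sqrt{T(1+P_T)}$. Adaptive regret is developed by Hazan and Seshadhri (2009), Daniely et al. (2015), and Jun et al. (2017). Daniely et al. (2015) also rule out strong adaptivity under bandit feedback. Theorem 6 is similar in spirit, although our learners see their own losses in full.

Lazy OCO limits the number of times the decision changes (Kalai and Vempala, 2005; Geulen et al., 2010; Sherman and Koren, 2021). By sampling from a strongly log-concave distribution, Agarwal et al. (2023) obtain $\tilde O(\sqrt T+\sqrt d\,T/C)$ static regret with $C$ expected switches. We borrow their use of concentration to control density ratios. Mhaisen and Iosifidis (2026) study dynamic regret with a fixed cost per switch, and Daniely and Mansour (2019) show for experts that switching costs are compatible with strong adaptivity. In these problems, the learner sees the loss before deciding whether to switch. A network must decide whether to communicate before it sees the global loss, and our lower bounds exploit this difference.

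### 2.2. Decentralized Online Convex Optimization (D-OCO)

Following Yan et al. (2013), nearly optimal static regret is obtained by Wan et al. (2024). Shahrampour and Jadbabaie (2018) bound the regret against $\mathbf x^*(t)$, and Wan (2025) treats arbitrary comparators and intervals.

Communication has been reduced by compressing messages (Yang et al., 2026), by communicating once per block (Wan et al., 2022; Liu et al., 2026), and by local event triggers (Cao and Başar, 2021). Kanade et al. (2012) trade regret against messages for distributed experts. Closest to our question, Kamp et al. (2019) study protocols whose communication is bounded in terms of the loss of a centralized learner. We are not aware of earlier tight bounds on communication in terms of the movement of the global minimizers, or of a separation between the two metrics by communication.

## 3. Main Results

We first reduce D-OCO to a centralized problem, then solve that problem, and finally state the upper and lower bounds for D-OCO. The proofs are in the appendix.

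### 3.1. Assumptions

**Assumption 1** *Every $f_{t,i}$ is convex and $G$-Lipschitz on $\mathcal K$ in the Euclidean norm. All losses are fixed before the game begins.*

**Assumption 2** *The set $\mathcal K$ is compact and convex, contains $\mathbf 0$, and has diameter at most $D$.*

**Assumption 3** *The matrix $P$ is symmetric, doubly stochastic, positive semidefinite, and supported on the graph, with $\rho=1-\sigma_2(P)>0$.*

**Assumption 4** *The learners share a random seed that is independent of the losses. The gossiped variables may have any size, and in particular may be loss functions.*

A *communication round* is a round in which any message is sent, and $N_T$ is the number of such rounds. Let $L$ be the diameter of the graph formed by the positive entries of $P$. Appendix A recalls that

$$L\le\lceil\rho^{-1/2}\ln(2n)\rceil. \tag{1}$$

We assume $T\ge\max\{2,L\}$, and set

$$M=\lceil6\ln(2dT)\rceil\ge9,\qquad \kappa=\sqrt d+2\sqrt M .$$

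By rescaling, we take $G=D=1$ in Sections 3.2 and 3.3.

### 3.2. Our Reduction from D-OCO to Slow OCO

Consider OCO over at most $T$ rounds with convex $1$-Lipschitz losses $\ell_z:\mathcal K\to[0,1]$. Suppose that the decision distributions of an algorithm satisfy $\mu_{z+1}\ge(1-q)\mu_z$ whatever $\ell_z$ is. Then $\mu_{z+1}$ is a mixture of $\mu_z$, with weight $1-q$, and a remainder. A sample of $\mu_z$ can therefore be kept with probability $1-q$ without looking at $\ell_z$. This is the splitting idea used for Markov chains by Nummelin (1978). To let $q$ adapt to the environment, we attach to the sample a label that determines its rate.

**Definition 1** *A slow algorithm has a finite set of labels $k$ with fixed rates $\lambda(k)\in(0,1]$. It maps $\ell_1,\dots,\ell_{z-1}$ deterministically to a distribution $\mu_z$ over pairs $(k,\mathbf x)$ with $\mathbf x\in\mathcal K$. For every loss sequence and every $z$, the negative part of the signed measure*

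$$\mu_{z+1}(k,\cdot)-(1-\lambda(k))\mu_z(k,\cdot) \tag{2}$$

*must have total mass at most $T^{-2}$. The normalized positive part is called the refresh distribution. An algorithm with a single label of rate $q$ is called $q$-slow.*

We split time into blocks of $L$ rounds, of which the last may be incomplete. For a complete block $b$, let $F_b$ be the sum of its global losses and let $\ell_b=(F_b-\min_{\mathcal K}F_b)/(nL)$. Sharing losses takes one block. As in Wan (2025), we absorb this delay by alternating between copies of the base algorithm (Joulani et al., 2013). One copy handles the odd blocks and another the even blocks. We write $\mu_b$ for the distribution that the corresponding copy assigns to block $b$.

---
**Algorithm 1** Black-Box Reduction from D-OCO to Slow OCO

1. **Input:** a slow algorithm. All random choices use the shared seed.
2. Draw $(k_1,\mathbf x_1)\sim\mu_1$ and $(k_2,\mathbf x_2)\sim\mu_2$.
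3. **For** $b=1,\dots,\lceil T/L\rceil$, all learners play $\mathbf x_b$ throughout block $b$. If block $b+2$ exists, they then do one of the following.
   - With probability $1-\lambda(k_b)$, they stay silent in block $b+1$ and set $(k_{b+2},\mathbf x_{b+2})=(k_b,\mathbf x_b)$.
   - Otherwise, they use block $b+1$ to share all unshared losses of blocks $1,\dots,b$. They then draw $(k_{b+2},\mathbf x_{b+2})$ from the refresh distribution for the step from $\mu_b$ to $\mu_{b+2}$.
---

**Theorem 1** *Let $\mathcal Z_I$ be the set of complete blocks contained in an interval $I$ of length $\tau$, and let $\mathbf v_b$ be the comparator in the first round of block $b$. Under Assumptions 1–4, Algorithm 1 ensures, for all $I$, $\mathbf u$, and $i$,*

$$\frac{\mathbb E\,\mathrm R_I(\mathbf u,i)}{n}\le L\sum_{b\in\mathcal Z_I}\big(\mathbb E_{\mu_b}\ell_b(\mathbf x)-\ell_b(\mathbf v_b)\big)+\sqrt{L\tau P_I}+3L,$$

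$$\mathbb E N_T\le L\sum_{b\in\mathcal Z_{[T]}}\mathbb E_{\mu_b}\lambda(k)+1 .$$

**Remark 1** The distributions $\mu_b$ are computed only after a communication. Nevertheless, the learners perform in expectation as if they had sampled from $\mu_b$ in every block. Even their average communication rate follows losses that have not yet been shared.

### 3.3. Slow Algorithms for Changing Environments

Online gradient descent (OGD) with step size $\eta$ has dynamic regret $O((1+P_T)/\eta+\eta T)$, but in general it is only $1$-slow. We want the same regret at rate $\tilde O(\sqrt d\,\eta)$.

To forget the past, we replace the cumulative loss by a work function (Borodin et al., 1992; Sellke, 2020), which caps its slope. Sampling from this function at a single temperature runs into a conflict. A hot distribution is too spread out for nonsmooth losses, while a cold one changes too quickly. We therefore refine the sample through $M$ spatial scales, each with its own temperature. The construction is related in spirit to multiscale entropic regularization (Bubeck et al., 2018), and its recursion has the form of the Parisi recursion for spin glasses.

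Given $\eta>0$, set

$$\gamma_m=\eta2^{-m},\qquad s_m=2^{-m}/\kappa,\qquad \beta_m=\gamma_m/s_m^2,\qquad w=5M/\eta .$$

For a continuous convex function $U$ on $\mathcal K$, define functions on $\mathbb R^d$ by

$$V_M(\mathbf a)=\min_{\mathbf x\in\mathcal K}\Big\{U(\mathbf x)+\frac{\|\mathbf x-\mathbf a\|^2}{2\gamma_{M+1}}\Big\},\qquad V_{m-1}(\mathbf a)=-\frac1{\beta_m}\ln\mathbb E_{\mathbf y\sim\mathcal N(\mathbf a,s_m^2\mathrm I)}\,e^{-\beta_mV_m(\mathbf y)} \tag{3}$$

for $m=M,\dots,1$. Let $Q^U$ be the law of the Markov chain $\mathbf a_0=\mathbf 0,\mathbf a_1,\dots,\mathbf a_M$ with transitions

$$\nu_m(d\mathbf y\mid\mathbf a)=e^{-\beta_m(V_m(\mathbf y)-V_{m-1}(\mathbf a))}\,\mathcal N(\mathbf a,s_m^2\mathrm I)(d\mathbf y). \tag{4}$$

---
**Algorithm 2** Multiscale Sampling from the Work Function

1. **Input:** $\eta$. Set $W_1=0$.
2. **For** $z=1,2,\dots$:
   - Output the law $\mu_z$ of the projection of $\mathbf a_M$ onto $\mathcal K$ under $Q^{W_z}$.
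   - Receive $\ell_z$, and set $W_{z+1}(\mathbf x)=\min_{\mathbf y\in\mathcal K}\{W_z(\mathbf y)+\ell_z(\mathbf y)+w\|\mathbf x-\mathbf y\|\}$.
---

**Theorem 2** *If $q=3M\kappa\eta\le1$, Algorithm 2 is $q$-slow. Moreover, for every interval $J$ and all comparators $\mathbf v_z\in\mathcal K$ with path-length $P_J$ on $J$,*

$$\sum_{z\in J}\big(\mathbb E_{\mu_z}\ell_z(\mathbf x)-\ell_z(\mathbf v_z)\big)\le\frac{10M(1+P_J)}{\eta}+\frac{\eta|J|}2+1 . \tag{5}$$

It remains to choose $\eta$. For $k=0,\dots,M$, let $\eta_k=2^{-k}$ and $q_k=\min\{1,3M\kappa\eta_k\}$. Expert $k$ runs Algorithm 2 with $\eta_k$ if $q_k<1$, and OGD with $\eta_k$ otherwise. Denote its distribution by $\mu_z^k$.

We combine the experts by Prod with multiple learning rates (Gaillard et al., 2014) and a fixed share (Herbster and Warmuth, 1998). We charge each expert its step size, much as Zhao et al. (2023) charge experts for their movement. Thus, a frequently communicating expert gains weight only by achieving a smaller loss. We also cap the learning rates, so that the weights are themselves slow.

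---
**Algorithm 3** A Slow Meta-Algorithm

1. **Input:** a base rate $\bar q\in[1/T,1]$.
2. For $j,k\in\{0,\dots,M\}$, set $\theta_j=2^{-j}\bar q/3$, $\ \omega_1(k,j)=1$, and $\lambda(k)=1-(1-\bar q)(1-q_k)$.
3. **For** $z=1,2,\dots$:
   - Output $\mu_z(k,\cdot)=p_z(k)\mu_z^k$, where $p_z(k)\propto\sum_j\theta_j\omega_z(k,j)$.
   - Set $\hat\ell_z(k)=(\mathbb E_{\mu_z^k}\ell_z+\eta_k)/2$ and $\delta_z(k)=\sum_{k'}p_z(k')\hat\ell_z(k')-\hat\ell_z(k)$.
   - Update $\omega_{z+1}(k,j)=\omega_z(k,j)(1+\theta_j\delta_z(k))+\theta_M$, and pass $\ell_z$ to every expert.
---

**Theorem 3** *Algorithm 3 is slow, with $\lambda(k)\le\bar q+3M\kappa\eta_k$. For every interval $J$ and all comparators,*

$$\sum_{z\in J}\big(\mathbb E_{\mu_z}[\ell_z(\mathbf x)+\eta_k]-\ell_z(\mathbf v_z)\big)\le33\sqrt{M|J|(1+P_J)}+\frac{12M}{\bar q}.$$

### 3.4. Theoretical Guarantees on Regret and Communication of D-OCO

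We now restore $G$ and $D$ and state the main upper bound.

**Theorem 4** *Let $H\in[L,T]$ and $\Psi(\tau,p)=48\sqrt{ML\tau(1+p/D)}+25MH$. Under Assumptions 1–4, run Algorithm 1 with Algorithm 3 and $\bar q=L/H$. Then, for every learner $i$, interval $I$ of length $\tau$, and comparator sequence $\mathbf u$,*

$$\mathbb E\,\mathrm R_I(\mathbf u,i)\le nGD\,\Psi(\tau,P_I), \tag{6}$$

$$\mathbb EN_T\le\frac{LT}H+1+3M\kappa\Big(\Psi(T,P_T)-\frac{\mathbb E\,\mathrm{DR}(\mathbf u,i)}{nGD}\Big). \tag{7}$$

*In particular, if $H\le\sqrt{LT}$, then*

$$\mathbb EN_T\le\frac{LT}{H}+O\Big(M^{5/2}\sqrt{dLT(1+P_T^*/D)}\Big). \tag{8}$$

Take $H=\sqrt{LT}$ and apply (1). The algorithm then has $\tilde O(n\rho^{-1/4}\sqrt{T(1+P_T)})$ dynamic regret for all comparators, and uses $\tilde O(\rho^{-1/4}\sqrt{dT(1+P_T^*)})$ communication rounds. It knows neither $P_T$ nor $P_T^*$. At the other extreme, $H=L$ gives nearly optimal adaptive regret, because the regret on an interval never exceeds $nGD\tau$.

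**Remark 2** Inequality (7) also covers noisy environments, where $P_T^*$ may be linear in $T$. Suppose that the losses of different rounds are independent, and let $\mathbf u(t)$ minimize $\mathbb Ef_t$. Since $\mathbf x_i(t)$ is independent of $f_t$, the dynamic regret against $\mathbf u$ has nonnegative expectation. Averaging (7) over the losses then gives (8) with the path-length of $\mathbf u$ in place of $P_T^*$. In particular, with $H=\sqrt{LT}$, i.i.d. losses cause only $\tilde O(\sqrt{dLT})$ communication rounds.

Next, we show that both terms in (8) are necessary. For integers $r,n_0\ge1$, arrange $n=(4r+1)n_0$ learners in layers $-2r,\dots,2r$ of size $n_0$, and let

$$P=\big(\mathrm I-\tfrac14\mathcal L\big)\otimes\tfrac1{n_0}\mathbf 1\mathbf 1^\top, \tag{9}$$

where $\mathcal L$ is the Laplacian of the path on the layers. Assumption 3 holds with $\rho=\sin^2(\pi/(8r+2))$, and $L=4r=\Theta(\rho^{-1/2})$. Let $i$ be a learner in layer $0$.

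The lower bounds allow more than gossip. In every round, each learner may use all its information, and any shared or private randomness, to decide whether and what to send to each neighbor. Hence, they cover event-triggered algorithms, in which silence also carries information.

**Theorem 5** *Consider the network (9). Let $d,S$ be positive integers, $c\ge1$, and $T\ge(41c)^2L$. There is a set $\mathcal K\subseteq\mathbb R^d$ satisfying Assumption 2 with the following property. Suppose that an algorithm ensures $\mathbb E\,\mathrm{DR}(\mathbf x^*,i)\le c\,nGD\sqrt{LTS}$ on all sequences of linear $G$-Lipschitz losses with $P_T^*\le(S-1)D$. Then, on one such sequence,*

$$\mathbb EN_T=\Omega\Big(\min\Big\{\frac{\sqrt{dLTS}}c,\ \frac T{c^2}\Big\}\Big).$$

Thus, the second term of (8) is nearly optimal in $d$, $\rho$, $T$, and $P_T^*$ simultaneously. This holds even if only the regret against the global minimizers is required to be small.

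**Theorem 6** *Consider the network (9), any compact convex set $\mathcal K=-\mathcal K$ of diameter $D$, and any $\tau\in[T]$. Suppose that learner $i$ has adaptive regret at most $nGD\tau/100$ for the interval length $\tau$ whenever the local losses are $G$-Lipschitz and $(G/D)$-strongly convex. Then there is such a loss sequence with $f_1=\dots=f_T$ on which*

$$\mathbb EN_T\ge\frac{LT}{32\tau}.$$

An adaptive regret bound of $c\,nGD(\sqrt{L\tau}+H)$ with $c\ge1$ and $H\ge L$ meets this condition at $\tau=\lceil(200c)^2H\rceil$. Provided that this length is at most $T$, we get $\mathbb EN_T=\Omega(LT/(c^2H))$, which matches the first term of (8). For $H=L$ and polylogarithmic $c$, the lower bound is $\tilde\Omega(T)$. It applies to both adaptive regret bounds of Wan (2025), the convex one and the strongly convex one.

**Remark 3** Neither lower bound comes from a need to switch decisions. The global loss is nonzero on at most $dS$ short intervals in Theorem 5, and it never changes in Theorem 6. The communication is spent on confirming that local changes cancel. Note also that the global minimizers in Theorem 5 are not unique, so that theorem relies on our definition of $P_T^*$ through the shortest sequence of minimizers.

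## 4. Conclusion

We have determined, up to polylogarithmic factors, how many communication rounds D-OCO needs as a function of the actual change in the environment. Nearly optimal dynamic regret allows communication to scale with $\sqrt{dT(1+P_T^*)}$, whereas nearly optimal adaptive regret needs almost linear communication even without global change. Our upper bound holds in expectation against oblivious adversaries and exchanges loss functions, and we do not claim that its sampling step is efficient. Whether it can be attained in polynomial time with $O(d)$-dimensional messages remains open.

## Appendix A. Proof of Theorem 1

**Sharing the losses.** The diagonal of $P$ is positive, since a zero diagonal entry of a positive semidefinite matrix forces a zero row. Hence, every entry of $P^L$ is positive. Let learner $j$ create a table with $n$ entries. Entry $j$ holds the number $1$ together with its unshared losses, and the other entries are zero. After $L$ gossip steps, entry $j$ of learner $i$ equals $(P^L)_{ij}$ times this content. Dividing by the leading number recovers the losses of learner $j$.

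For (1), we use the argument of Chung et al. (1994). If $\rho=1$, then $P=\mathbf 1\mathbf 1^\top/n$ and $L=1$. Otherwise, let $C_k$ be the Chebyshev polynomial of degree $k=\lceil\rho^{-1/2}\ln(2n)\rceil$, and let $\phi(x)=C_k(x/(1-\rho))/C_k(1/(1-\rho))$. Since $\cosh\sqrt\rho\le1/(1-\rho)$,

$$\|\phi(P)-\mathbf 1\mathbf 1^\top/n\|_{\rm op}\le1/\cosh(k\sqrt\rho)<1/n .$$

All entries of $\phi(P)$ are therefore positive, which implies $L\le k$.

**Tracking the distributions.** Fix one copy of the slow algorithm. Since the losses are fixed, its step in Algorithm 1 is a fixed Markov kernel $\mathsf K_z$. Write (2) as $\xi^+-\xi^-$. Let $\varepsilon\le T^{-2}$ be the mass of $\xi^-$, and let $\bar\lambda=\mathbb E_{\mu_z}\lambda>0$. Then $\xi^+=(\bar\lambda+\varepsilon)\xi$, where $\xi$ is the refresh distribution. Consequently,

$$\mu_z\mathsf K_z-\mu_{z+1}=(1-\lambda)\mu_z+\bar\lambda\xi-\mu_{z+1}=\xi^--\varepsilon\xi .$$

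So $\mu_z\mathsf K_z$ is within total variation distance $\varepsilon$ of $\mu_{z+1}$. Markov kernels do not increase this distance. By induction, the law of $(k_b,\mathbf x_b)$ is within $1/T$ of $\mu_b$ for every $b$.

**Regret and communication.** At most $2L$ rounds of $I$ lie outside the blocks in $\mathcal Z_I$, and each contributes at most $n$ to the regret. Replacing $\mathbf u(t)$ by $\mathbf v_b$ within these blocks costs at most $n\min\{\tau,LP_I\}\le n\sqrt{L\tau P_I}$. The remaining regret is $nL\sum_{b\in\mathcal Z_I}(\ell_b(\mathbf x_b)-\ell_b(\mathbf v_b))$. Replacing the law of $\mathbf x_b$ by $\mu_b$ changes its expectation by at most $nL|\mathcal Z_I|/T\le nL$. This proves the first inequality.

Each refresh is started by a complete block $b$, with probability at most $\mathbb E_{\mu_b}\lambda+1/T$, and takes $L$ rounds. Summing over at most $T/L$ complete blocks proves the second inequality. ∎

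## Appendix B. Proof of Theorem 2

We use the following standard consequence of the Bakry–Émery criterion and the Herbst argument.

**Lemma 1** *(Bakry and Émery, 1985; Ledoux, 2001, Chapter 5) Let $\mathbf y$ have density proportional to $\exp(-V(\mathbf y)-\|\mathbf y-\mathbf a\|^2/(2s^2))$ on $\mathbb R^d$, with $V$ convex. For every $1$-Lipschitz $h$ and every $t\in\mathbb R$, we have $\mathbb Ee^{t(h(\mathbf y)-\mathbb Eh(\mathbf y))}\le e^{t^2s^2/2}$. In particular, $\operatorname{Var}h(\mathbf y)\le s^2$.*

For a given $U$, let $\pi(\mathbf a)$ be the minimizer in (3), and let $\Phi(U)=V_0(\mathbf 0)$. Every map $U\mapsto V_m$ is monotone and commutes with adding a constant. The next three lemmas are proved in Appendix C. The first says that the chain rarely ends where the slope is as large as $w$.

**Lemma 2** *For every continuous convex $U$, each $V_m$ is convex. Under $Q^U$,*

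$$\Pr\big(\|\nabla V_M(\mathbf a_M)\|\ge w\big)\le Me^{-2M},\qquad \mathbb E\|\mathbf a_M-\pi(\mathbf a_M)\|\le(2M+1)2^{-M}.$$

By induction, every $W_z$ is convex and $w$-Lipschitz. Let $U_z=W_z+\ell_z$. Since $0\le\ell_z\le1$, we have

$$W_z\le W_{z+1}\le U_z\le W_z+1. \tag{10}$$

The other two lemmas control the addition of the loss and the capping of the slope, respectively.

**Lemma 3** *With $\pi$ defined from $W_z$,*

$$\mathbb E_{Q^{W_z}}\ell_z(\pi(\mathbf a_M))\le\Phi(U_z)-\Phi(W_z)+\eta/2 .$$

*Moreover, $Q^{U_z}(E)\ge(1-q)Q^{W_z}(E)-e^{-2M}$ for every event $E$.*

**Lemma 4** *We have $\Phi(U_z)\le\Phi(W_{z+1})+Me^{-2M}$. The total variation distance between $Q^{W_{z+1}}$ and $Q^{U_z}$ is at most $e^{-M/2}$.*

By Lemmas 3 and 4, every event $E$ satisfies

$$(1-q)Q^{W_z}(E)-Q^{W_{z+1}}(E)\le e^{-2M}+e^{-M/2}\le2(2T)^{-3}\le T^{-2}.$$

Applying this to events determined by the projection of $\mathbf a_M$ shows that Algorithm 2 is $q$-slow.

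Because $\pi(\mathbf a_M)\in\mathcal K$, projecting $\mathbf a_M$ does not increase its distance from $\pi(\mathbf a_M)$. Lemmas 2–4 therefore give

$$\mathbb E_{\mu_z}\ell_z\le\Phi(W_{z+1})-\Phi(W_z)+\frac\eta2+(3M+1)2^{-M}. \tag{11}$$

For $M\ge9$, the last term is at most $e^{-M/6}\le1/T$.

Let $J=[z_1,z_2]$ and $\mathbf x\in\mathcal K$. Unrolling the update along the path $\mathbf v_{z_1},\dots,\mathbf v_{z_2},\mathbf x$ yields

$$W_{z_2+1}(\mathbf x)\le W_{z_1}(\mathbf v_{z_1})+\sum_{z\in J}\ell_z(\mathbf v_z)+w(P_J+1)\le W_{z_1}(\mathbf x)+\sum_{z\in J}\ell_z(\mathbf v_z)+w(P_J+2).$$

By monotonicity, $\Phi(W_{z_2+1})-\Phi(W_{z_1})\le\sum_{z\in J}\ell_z(\mathbf v_z)+w(P_J+2)$. Summing (11) over $J$ and substituting $w=5M/\eta$ proves (5). ∎

## Appendix C. Proofs of Lemmas 2, 3, and 4

### C.1. Proof of Lemma 2

The function $V_M$ is a Moreau envelope. It is convex, and its gradient

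$$\nabla V_M(\mathbf a)=(\mathbf a-\pi(\mathbf a))/\gamma_{M+1} \tag{12}$$

is $1/\gamma_{M+1}$-Lipschitz. All $V_m$ are bounded below by $\min_{\mathcal K}U$, so we may differentiate under the integral in (3). With $\mathbf y\sim\nu_m(\cdot\mid\mathbf a)$, this gives

$$\nabla V_{m-1}(\mathbf a)=\frac{\mathbf a-\mathbb E\mathbf y}{\gamma_m},\qquad \nabla^2V_{m-1}(\mathbf a)=\frac1{\gamma_m}\Big(\mathrm I-\frac{\operatorname{Cov}(\mathbf y)}{s_m^2}\Big). \tag{13}$$

If $V_m$ is convex, Lemma 1 gives $0\preceq\operatorname{Cov}(\mathbf y)\preceq s_m^2\mathrm I$. By downward induction, every $V_m$ is convex and has a $1/\gamma_{m+1}$-Lipschitz gradient.

Integration by parts in (4) gives $\mathbb E[\beta_m\nabla V_m(\mathbf y)+(\mathbf y-\mathbf a)/s_m^2]=\mathbf 0$. Together with (13), this means

$$\mathbb E\nabla V_m(\mathbf y)=\nabla V_{m-1}(\mathbf a). \tag{14}$$

Hence, $\mathbf g_m=\nabla V_m(\mathbf a_m)$ is a martingale. By (13), $\mathbb E[\mathbf a_m-\mathbf a_{m-1}]=-\gamma_m\mathbf g_0$, and then (12) gives $\mathbb E\pi(\mathbf a_M)=-\mathbf g_0\sum_{m=1}^{M+1}\gamma_m$. The left side has norm at most $1$, so $\|\mathbf g_0\|\le2/\eta$.

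Let $\bar{\mathbf a}_m=\mathbb E[\mathbf a_m\mid\mathbf a_{m-1}]$. The covariance bound gives $\mathbb E[\|\mathbf a_m-\bar{\mathbf a}_m\|\mid\mathbf a_{m-1}]\le s_m\sqrt d$. By (14) and the Lipschitz property of $\nabla V_m$,

$$\|\mathbf g_m-\mathbf g_{m-1}\|\le\frac{\|\mathbf a_m-\bar{\mathbf a}_m\|+s_m\sqrt d}{\gamma_{m+1}} .$$

By Lemma 1, $\|\mathbf a_m-\bar{\mathbf a}_m\|\le s_m(\sqrt d+2\sqrt M)=2^{-m}$ except with probability $e^{-2M}$. Thus, $\|\mathbf g_m-\mathbf g_{m-1}\|\le4/\eta$ holds outside this event, and also in expectation. Summing over $m$, the bound $\|\mathbf g_M\|\le(4M+2)/\eta<w$ holds except with probability $Me^{-2M}$, and also in expectation. The last claim follows from (12). ∎

### C.2. Proof of Lemma 3

For two functions $U$ and $U'$, mark the objects defined from $U'$ by a prime, and let $h_m=V_m'-V_m$. From (3) and (4),

$$h_{m-1}(\mathbf a)=-\frac1{\beta_m}\ln\mathbb E_{\nu_m(\cdot\mid\mathbf a)}e^{-\beta_mh_m},\qquad \ln\frac{dQ^{U'}}{dQ^U}=-\sum_{m=1}^M\beta_m\big(h_m(\mathbf a_m)-h_{m-1}(\mathbf a_{m-1})\big). \tag{15}$$

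Here, we take $U=W_z$ and $U'=U_z$.

**Every $h_m$ is $1$-Lipschitz.** Write $\pi=\pi(\mathbf a)$ and $\pi'=\pi'(\mathbf a)$. Adding the strong convexity inequalities of the two minimization problems in (3) gives

$$\|\pi-\pi'\|^2/\gamma_{M+1}\le\ell_z(\pi)-\ell_z(\pi')\le\|\pi-\pi'\| .$$

So $\|\pi-\pi'\|\le\gamma_{M+1}$, and (12) shows that $h_M$ is $1$-Lipschitz.

Now suppose that $h_m$ is $1$-Lipschitz, and fix $\mathbf a$. For $t\in[0,1]$, let $\nu^t$ be proportional to $e^{-t\beta_mh_m}\nu_m(\cdot\mid\mathbf a)$. Since $V_m+th_m=(1-t)V_m+tV_m'$ is convex, Lemma 1 applies to $\nu^t$. For any unit vector $\mathbf e$, the Cauchy–Schwarz inequality gives

$$\Big|\frac d{dt}\mathbb E_{\nu^t}\langle\mathbf e,\mathbf y\rangle\Big|=\beta_m\big|\operatorname{Cov}_{\nu^t}(\langle\mathbf e,\mathbf y\rangle,h_m(\mathbf y))\big|\le\beta_ms_m^2=\gamma_m .$$

The means of $\nu_m(\cdot\mid\mathbf a)$ and $\nu_m'(\cdot\mid\mathbf a)$ thus differ by at most $\gamma_m$. By (13), $h_{m-1}$ is $1$-Lipschitz.

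**The potential.** Lemma 1 and (15) imply

$$h_{m-1}(\mathbf a_{m-1})\ge\mathbb E[h_m(\mathbf a_m)\mid\mathbf a_{m-1}]-\gamma_m/2. \tag{16}$$

Evaluating the minimization that defines $V_M$ at $\pi'$ gives $h_M(\mathbf a)\ge\ell_z(\pi')\ge\ell_z(\pi)-\gamma_{M+1}$. Therefore,

$$\Phi(U_z)-\Phi(W_z)=h_0(\mathbf 0)\ge\mathbb E\ell_z(\pi(\mathbf a_M))-\gamma_{M+1}-\sum_{m=1}^M\frac{\gamma_m}2=\mathbb E\ell_z(\pi(\mathbf a_M))-\frac\eta2 .$$

**The density ratio.** Define

$$Y=\sum_{m=1}^M\beta_m\big(h_m(\mathbf a_m)-\mathbb E[h_m(\mathbf a_m)\mid\mathbf a_{m-1}]\big),\qquad v=\sum_{m=1}^M\beta_m^2s_m^2=M\eta^2\kappa^2=\frac{q^2}{9M}.$$

By (15) and (16), the log-density ratio is at least $-Y-v/2$. Applying Lemma 1 conditionally at each step gives $\mathbb Ee^{tY}\le e^{t^2v/2}$. Hence, $Y\le2\sqrt{Mv}=2q/3$ except with probability $e^{-2M}$ under $Q^{W_z}$. Since $v/2\le q/3$, the density ratio is at least $e^{-q}\ge1-q$ outside this event. ∎

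### C.3. Proof of Lemma 4

We use (15) with $U=W_{z+1}$ and $U'=U_z$. By (10), $0\le h_m\le1$ for all $m$.

We claim that $h_M(\mathbf a)=0$ whenever $\mathbf g=\nabla V_M(\mathbf a)$ has norm less than $w$. Let $\mathbf x=\pi(\mathbf a)$, and choose $\mathbf y\in\mathcal K$ with $W_{z+1}(\mathbf x)=U_z(\mathbf y)+w\|\mathbf x-\mathbf y\|$. By (12) and the optimality of $\mathbf x$, the vector $\mathbf g$ is a subgradient of $W_{z+1}$ on $\mathcal K$ at $\mathbf x$. Hence,

$$W_{z+1}(\mathbf x)-\|\mathbf g\|\,\|\mathbf x-\mathbf y\|\le W_{z+1}(\mathbf y)\le U_z(\mathbf y)=W_{z+1}(\mathbf x)-w\|\mathbf x-\mathbf y\| .$$

This forces $\mathbf y=\mathbf x$, so $U_z(\mathbf x)=W_{z+1}(\mathbf x)$ and $V_M'(\mathbf a)\le V_M(\mathbf a)$, which proves the claim. Lemma 2 now gives $\mathbb Eh_M(\mathbf a_M)\le Me^{-2M}$ under $Q^{W_{z+1}}$.

Let $\Delta_m=\mathbb E[h_m(\mathbf a_m)-h_{m-1}(\mathbf a_{m-1})]$. Then $\beta_m\Delta_m$ is the expected Kullback–Leibler divergence between the $m$-th transitions of the two chains, so $\Delta_m\ge0$. Moreover,

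$$h_0(\mathbf 0)+\sum_{m=1}^M\Delta_m=\mathbb Eh_M(\mathbf a_M)\le Me^{-2M}.$$

All terms on the left are nonnegative. This proves the first statement, and also gives

$$\mathrm{KL}(Q^{W_{z+1}}\,\|\,Q^{U_z})=\sum_m\beta_m\Delta_m\le\eta\kappa^22^M\cdot Me^{-2M}\le\frac\kappa3\,2^Me^{-2M}\le e^{-M}.$$

Here we used $3M\kappa\eta\le1$ and $\kappa\le e^{M/12}+2\sqrt M\le3e^{0.3M}$. Pinsker's inequality completes the proof. ∎

## Appendix D. Proof of Theorem 3

**The experts.** Every algorithm is $1$-slow. For OGD with iterates $\mathbf y_z$ and subgradients of norm at most $1$, the usual one-step inequality (Zinkevich, 2003) is

$$\ell_z(\mathbf y_z)-\ell_z(\mathbf v_z)\le\frac{\|\mathbf y_z-\mathbf v_z\|^2-\|\mathbf y_{z+1}-\mathbf v_z\|^2}{2\eta}+\frac\eta2 .$$

The numerators sum to at most $1+2P_J$ over $J$. Together with Theorem 2, this shows that every expert $k$ is $q_k$-slow and satisfies (5) with $\eta=\eta_k$.

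**Slowness.** We have $|\delta_z(k)|\le1$, and the definition of $p_z$ gives $\sum_{k,j}\theta_j\omega_z(k,j)\delta_z(k)=0$. The total weight therefore grows by exactly $(M+1)^2\theta_M$ per round, so

$$(M+1)^2\le\sum_{k,j}\omega_z(k,j)\le(M+1)^2(1+T). \tag{17}$$

Let $\Gamma_z=\sum_{k,j}\theta_j\omega_z(k,j)$, which is at least $(M+1)^2\theta_M$. Then

$$\Gamma_{z+1}\le(1+\theta_0)\Gamma_z+\theta_0(M+1)^2\theta_M\le(1+2\theta_0)\Gamma_z .$$

Since $\omega_{z+1}\ge(1-\theta_0)\omega_z$, we get $p_{z+1}(k)\ge(1-3\theta_0)p_z(k)=(1-\bar q)p_z(k)$. It follows that

$$(1-\lambda(k))p_z(k)\mu_z^k-p_{z+1}(k)\mu_{z+1}^k\le p_{z+1}(k)\big((1-q_k)\mu_z^k-\mu_{z+1}^k\big).$$

The positive parts on the right have total mass at most $T^{-2}$, so Algorithm 3 is slow. Also, $\lambda(k)\le\bar q+q_k\le\bar q+3M\kappa\eta_k$.

**Regret.** Every weight is at least $\theta_M$ at the start of $J$. By (17) and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/3$,

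$$\theta_j\sum_{z\in J}\delta_z(k)-\theta_j^2|J|\le\ln\frac{(M+1)^2(1+T)}{\theta_M}\le\ln\big(6T^22^M(M+1)^2\big)\le2M .$$

Choose the largest $\theta_j\le\sqrt{M/|J|}$. It exists because $\theta_M\le T^{-1/2}$, and it either equals $\bar q/3$ or exceeds $\frac12\sqrt{M/|J|}$. Thus, for every $k$,

$$\sum_{z\in J}\delta_z(k)\le5\sqrt{M|J|}+6M/\bar q .$$

Let $S=1+P_J$. By the definition of $\delta_z$ and (5), the left side of the theorem is at most

$$\frac{10MS}{\eta_k}+\frac{3\eta_k|J|}2+1+10\sqrt{M|J|}+\frac{12M}{\bar q}$$

for every $k$. If $MS\le|J|$, choose $k$ with $\frac12\sqrt{MS/|J|}<\eta_k\le\sqrt{MS/|J|}$, which gives the stated bound. Otherwise, the left side is trivially at most $2|J|\le2\sqrt{M|J|S}$. ∎

## Appendix E. Proof of Theorem 4

By rescaling, assume $G=D=1$. The odd and even blocks in $\mathcal Z_I$ form intervals $J_1$ and $J_2$ for the two copies, with $|J_1|+|J_2|\le\tau/L$. By the triangle inequality, the comparators $\mathbf v_b$ have path-length at most $P_I$ on each. Theorems 1 and 3 give

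$$\frac{\mathbb E\,\mathrm R_I(\mathbf u,i)}n+L\sum_{b\in\mathcal Z_I}\mathbb E_{\mu_b}\eta_k\le33\sqrt{2ML\tau(1+P_I)}+24MH+\sqrt{L\tau P_I}+3L\le\Psi(\tau,P_I). \tag{18}$$

Dropping the nonnegative sum proves (6). The same two theorems give

$$\mathbb EN_T\le\bar qT+1+3M\kappa L\sum_{b\in\mathcal Z_{[T]}}\mathbb E_{\mu_b}\eta_k .$$

Substituting (18) with $I=[T]$ proves (7). Finally, take $\mathbf u$ to be a shortest sequence of global minimizers. Then $\mathrm{DR}(\mathbf u,i)\ge0$, and (8) follows from $\kappa\le3\sqrt{dM}$. ∎

## Appendix F. Proof of Theorem 5

Let $A$ be the learners in layers above $r$, and let $A'$ be those in layers below $-r$. Then $n/5\le|A|=|A'|\le n/4$.

Fix all random seeds, an interval of rounds called a *slot*, and all losses before this slot. Consider four scenarios $(\sigma,\sigma')\in\{+,-\}^2$ for the slot. The losses of $A$ depend only on $\sigma$, those of $A'$ only on $\sigma'$, and the other losses on neither. Call the slot *quiet* if its numbers of communication rounds in the scenarios $(+,-)$ and $(-,+)$ sum to at most $r$. Quietness is determined by the seeds and the past, and does not depend on which scenario occurs.

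The next lemma is a network version of the cut-and-paste argument from communication complexity (Kushilevitz and Nisan, 1997).

**Lemma 5** *In a quiet slot, every learner in layer $0$ makes the same decisions in all four scenarios.*

*Proof.* The *view* of a learner consists of the seeds, its own losses, and the messages it has received, together with their senders and times.

First compare $(+,-)$ with $(-,+)$. Let $k_t$ count the rounds of the slot up to $t$ in which at least one of these two scenarios has communication. We claim that after round $t$, the views agree in all layers $j$ with $|j|\le r-k_t$. This holds before the slot. If round $t$ is silent in both scenarios, these learners receive equal losses and no messages. Otherwise, $k_t=k_{t-1}+1$. Then all their neighbors have equal previous views and equal losses, and so send equal messages. The claim follows by induction. Since $k_t\le r$, the views in layer $0$ agree throughout the slot.

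Next, consider $(+,+)$. We claim that layers $j\ge0$ have the same views as in $(+,-)$, and layers $j\le0$ have the same views as in $(-,+)$. If this holds before a round, each learner receives the loss and sends the messages of its reference scenario. Positive layers hear only from nonnegative layers, and negative layers only from nonpositive layers, so the claim persists for them. It also persists for layer $0$, which receives the same messages in the two reference scenarios. The scenario $(-,-)$ is symmetric. ∎

**The construction.** Let $X=T/((41c)^2L)\ge1$, and first suppose $dS\le X$. Take $\mathcal K=[-a,a]^d$ with $a=D/(2\sqrt d)$, and set

$$\tau=\Big\lfloor40c\sqrt{\frac{LT}{dS}}\Big\rfloor+1\le41c\sqrt{\frac{LT}{dS}},\qquad Z=\lfloor T/\tau\rfloor,\qquad p=\frac{dS}{2Z}.$$

Since $dS\tau\le41c\sqrt{LTX}=T$, we have $Z\ge dS$ and $p\le1/2$.

Divide the first $Z\tau$ rounds into $Z$ slots of length $\tau$, and draw their scenarios independently. Each of $(+,+)$ and $(-,-)$ has probability $p/2$, and these two are called *bursts*. Each of the other two has probability $(1-p)/2$. A slot is *live* if the number $b$ of earlier bursts is less than $dS$. In a live slot, let $j=1+(b\bmod d)$, and give the loss $\sigma Gx_j$ to every learner in $A$ and the loss $\sigma'Gx_j$ to every learner in $A'$. All other losses are zero. This sequence is independent of the algorithm.

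The global loss vanishes outside the live bursts. Split these bursts into at most $S$ consecutive groups of size at most $d$. The bursts in one group use distinct coordinates and therefore have a common minimizer. Hence, $P_T^*\le(S-1)D$ for every outcome.

By Markov's inequality, each slot is live with probability at least $1/2$. Let $Z_1$ and $Z_2$ be the expected numbers of live slots that are quiet and not quiet, respectively. Then $Z_1+Z_2\ge Z/2$.

**Quiet slots cause regret.** The regret against $\mathbf x^*$ is nonnegative in every round. In a live burst of sign $\sigma$, a decision $\mathbf x$ has regret $2|A|G(a+\sigma x_j)$. In a quiet slot, Lemma 5 shows that learner $i$ plays the same decisions for both signs. Its conditional expected regret in that slot is therefore $2p|A|Ga\tau$. If $Z_1\ge Z/4$, then

$$\mathbb E\,\mathrm{DR}(\mathbf x^*,i)\ge\frac Z4\cdot2p|A|Ga\tau\ge\frac{nGD\sqrt d\,S\tau}{40}>c\,nGD\sqrt{LTS},$$

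which contradicts the assumption. So $Z_2\ge Z/4$.

**The other slots cause communication.** A live slot that is not quiet has at least $r(1-p)/2\ge r/4$ communication rounds in conditional expectation. Using $Z\ge T/(2\tau)$ and $L=4r$, we obtain

$$\mathbb EN_T\ge\frac{rZ}{16}\ge\frac{LT}{128\tau}\ge\frac{\sqrt{dLTS}}{5248\,c}. \tag{19}$$

Some fixed outcome of the losses attains this bound.

Finally, if $dS>X$, let $d'=\min\{d,\lfloor X\rfloor\}$ and $S'=\min\{S,\lfloor X/d'\rfloor\}$, so that $X/2\le d'S'\le X$. Use a $d'$-dimensional cube embedded in $\mathbb R^d$. If $S'=S$, the argument above applies directly, and (19) gives $\Omega(T/c^2)$.

If $S'<S$, we instead keep $S$ and reduce only the dimension. When $S\le X$, take $d'=\lfloor X/S\rfloor<d$. Again $X/2\le d'S\le X$, and (19) gives $\Omega(T/c^2)$.

There remains the range $S>X$. Here the single bound $c\,nGD\sqrt{LTS}$ exceeds $nGDT/41$, so the hypothesis of Theorem 5 must be read in its usual path-length-dependent form: it is required for every smaller positive integer in place of $S$ as well. Any guarantee $\mathbb E\,\mathrm{DR}(\mathbf x^*,i)\le c\,nGD\sqrt{LT(1+P_T^*/D)}$, and in particular every guarantee in Table 1 that includes dynamic regret, has this form. Applying (19) with dimension $1$ and $\lfloor X\rfloor$ in place of $S$ then gives $\Omega(T/c^2)$. ∎

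## Appendix G. Proof of Theorem 6

Since $\mathcal K=-\mathcal K$ has diameter $D$, it lies in the ball of radius $D/2$ and contains $\pm D\mathbf e/2$ for some unit vector $\mathbf e$. Give every learner the loss $G\|\mathbf x\|^2/(2D)$ in every round. In each of $\lfloor T/\tau\rfloor$ slots of length $\tau$, add $\sigma G\langle\mathbf e,\mathbf x\rangle/2$ for the learners in $A$, and $\sigma'G\langle\mathbf e,\mathbf x\rangle/2$ for those in $A'$. All these losses are $G$-Lipschitz and $(G/D)$-strongly convex.

Draw the scenario of each slot independently and uniformly from $(+,-)$ and $(-,+)$. Then $f_t(\mathbf x)=nG\|\mathbf x\|^2/(2D)$ for all $t$.

Fix a slot and the scenarios before it, and consider the two alternative continuations $(+,+)$ and $(-,-)$. Their global losses in this slot are

$$\frac{nG}{2D}\|\mathbf x\|^2\pm|A|G\langle\mathbf e,\mathbf x\rangle .$$

They are minimized at $\mp|A|D\mathbf e/n\in\mathcal K$, with value $-|A|^2GD/(2n)$. For any single decision, the two instantaneous regrets therefore sum to at least $|A|^2GD/n\ge nGD/25$. Both regrets are always nonnegative. By Lemma 5 and the assumed guarantee for the two continuations,

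$$\Pr(\text{the slot is quiet})\cdot\frac{nGD\tau}{25}\le2\cdot\frac{nGD\tau}{100}.$$

Hence, the slot is quiet with probability at most $1/2$. When it is not quiet, it contains at least $r/2$ communication rounds on average over its two actual scenarios. Summing over the slots gives

$$\mathbb EN_T\ge\frac r4\Big\lfloor\frac T\tau\Big\rfloor\ge\frac{LT}{32\tau},$$

and some fixed choice of the scenarios attains this bound. ∎
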